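# Undercomplete Tensor Factorization without a Clean Slab: Exact Recovery of Most Components in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PARAFAC decomposition when every slab of the data may contain gross errors. Suppose that an adversary overwrites a fraction $\epsilon$ of the slabs in each of the three modes, where $\epsilon$ is below a small absolute constant. Suppose also that the loading matrices are in general position, and that the rank $R$ is at most $1-3\epsilon$ times the smallest dimension. We give a randomized algorithm that returns at most $(1+O(\epsilon))R$ rank-one terms. With constant probability, all but $O(\epsilon R)$ of the true terms appear among them, exactly, outside an $O(\epsilon)$ fraction of the slabs. If the errors are fixed before the loadings are drawn from an absolutely continuous distribution, $O(\log R)$ runs find all $R$ terms in this sense.

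The main step extends Jennrich's theorem to slabs that all carry arbitrary interference in unknown row and column subspaces of total dimension $s$. Under rank conditions on the loadings, only $O(s)$ components are lost, and this order is optimal. No incoherence, conditioning or error-magnitude assumption is used. The algorithms take polynomial time in exact arithmetic with root finding. Additional dense noise is not treated.

## 1 Introduction

Parallel factor analysis (PARAFAC) writes a three-way array as a sum of rank-one terms. Its value in signal processing, chemometrics and data mining comes from the uniqueness of these terms [2]. For exact data they can often be computed as well. Jennrich's algorithm does so when two loading matrices have full column rank and the third has no proportional columns [3], [4]. Recent algorithms reach larger generic ranks [5], [6] and the whole range of Kruskal's condition [7].

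Measured data are often corrupted one slab at a time. Fu, Huang, Ma, Sidiropoulos and Bro [1] showed that generic loadings can remain identifiable when almost half of the slabs of one mode are arbitrary. They also proposed a reweighted least squares method, whose analysis concerns stationary points. Other practical methods appear in [8], [9].

When one mode is corrupted and the model is undercomplete, two clean slabs generically suffice for Jennrich's algorithm, and one can try all pairs. The situation changes when several modes are corrupted. A single bad lateral slab meets every horizontal and every frontal slab. If a fraction $\epsilon$ of each mode is bad, sampling a clean $R\times R\times 2$ block takes exponentially many trials in $\epsilon R$.

To our knowledge, no existing guarantee covers this case for worst-case loadings. The algorithms in [5]–[7] are analyzed for uncorrupted tensors. Robust tensor PCA assumes incoherent factors and sparse errors [10], [11]. Sum-of-squares methods tolerate errors of small norm [12]. For matrices, removing worst-case outliers is computationally hard in general, under the small set expansion hypothesis [13].

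**Contributions:** We first allow every slab to carry interference in unknown subspaces of total dimension $s$, while almost half of the slabs are arbitrary. The two loading matrices shared by the slabs must have full column rank. The third must have no zero entries and must retain Kruskal rank of order $s$ after some rows are deleted. We then list all but $O(s)$ of its columns exactly on the retained non-outlying slabs (Theorem 1). The dimension $s$ may be a small constant fraction of $R$.

From this we derive the guarantee for outliers in all three modes stated in the abstract (Theorem 2 and Corollary 1).

Two ideas drive the proofs. First, interference destroys the eigenvalues used by Jennrich's algorithm, but most components still cause a rank drop in a Koszul flattening, along a subspace of codimension three. Second, any monomial of a suitable determinant places nearly half of its degree on outlying slabs, which gives a provably correct way to downweight them.

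*Notation:* We work over $\mathbb C$, which includes real data, and use Matlab-style indexing. We write $D_i(A)=\mathrm{Diag}(A(i,:))$, $b_r=B(:,r)$ and $c_r=C(:,r)$. Unit vectors are denoted by $e_j$. Vectors in $\mathbb C^S$ are identified with linear forms on $\mathbb C^S$. Constants in $O(\cdot)$ are absolute.

## 2 Preliminaries on PARAFAC and Koszul Flattenings

A rank-$R$ model of an $I\times J\times K$ tensor has horizontal slabs $X_i=BD_i(A)C^T$. The *Kruskal rank* of $A$ is the largest $k$ such that any $k$ columns are independent. We write $T(x)=\sum_i x_iX_i$.

A family of $J\times K$ matrices has an *$s$-cover* if there are matrices $U,V$, with at most $s$ columns in total, such that every member has the form $UY+ZV^T$. Equivalently, every member vanishes *modulo $(U,V)$*, that is, in $(\mathbb C^J/\mathrm{col}\,U)\otimes(\mathbb C^K/\mathrm{col}\,V)$.

We use an observation of Flanders [14]. If $M_*$ has maximal rank $\sigma$ in a linear space of matrices, then every member maps $\ker M_*$ into $\mathrm{col}\,M_*$. Hence the space has a $2\sigma$-cover.

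The Koszul flattening [15], [16] of three matrices is
$$
\mathcal K(M_1,M_2,M_3)=\begin{bmatrix}0&-M_3&M_2\\ M_3&0&-M_1\\ -M_2&M_1&0\end{bmatrix}.
$$
For $v\in\mathbb C^3$, let $\Gamma(v)$ be the flattening of its three entries. If $v\ne0$, this skew-symmetric matrix has rank two, and $v$ spans its kernel. It follows that three matrices of the form $B\,\mathrm{Diag}(\cdot)\,C^T$ have a flattening of rank at most $2R$. Three matrices with an $s$-cover have a flattening of rank at most $3s$. The algorithm of [6] uses the row and column spaces of one flattening. We will instead study where its rank drops as the three matrices vary.

Our algorithms use field operations, zero tests, random integers and exact univariate root finding, much as in [6], [7]. "With high probability" (w.h.p.) means that the failure probability can be made any inverse polynomial. Generic choices are implemented by random integers, using the Schwartz–Zippel lemma.

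## 3 Motivating Examples

The applications discussed in [1] all lead naturally to data without clean slabs.

**Speech separation.** Suppose that $q$ interferers have fixed steering vectors and are arbitrarily correlated with the speakers. Their contributions to the local covariances have a $2q$-cover. The same holds for $q$ faulty microphones. Frames in which the speakers themselves are correlated are additional outlying slabs.

**Fluorescence spectroscopy.** An interferent with a fixed emission spectrum and a sample-dependent excitation profile adds a family with a $1$-cover. So does an unreliable wavelength channel.

**Social networks.** In a sender × receiver × time tensor, an abnormal account corrupts a horizontal and a lateral slab. An abnormal month corrupts a frontal slab.

## 4 Problem Formulation

Let $\mathcal N$ index the outlying horizontal slabs, and let $\mathcal N_c$ be its complement. Our basic model is
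$$
X_i=\begin{cases}BD_i(A)C^T+E_i,& i\in\mathcal N_c,\\ \text{arbitrary},& i\in\mathcal N,\end{cases}\tag{1}
$$
where $\{E_i\}$ has an unknown $s$-cover and $s<R$. All errors may depend on $A,B,C$. The model of [1] is the case $s=0$.

**Theorem 1.** There is an absolute constant $c_0$ with the following property. Let $0<\eta\le1$ and $\delta=c_0s/\eta$. Assume (1), and assume that:

- (A1) $B$ and $C$ have full column rank;
- (A2) $A(\mathcal N_c,:)$ has no zero entry;
- (A3) $A(\mathcal N_c,:)$ has Kruskal rank at least $\min\{R,\delta+2\}$ after deletion of any $(1+\eta)|\mathcal N|$ or fewer rows.

Given the data, $R,s,\eta$ and one index $i_0\in\mathcal N_c$, Algorithm 1 runs in polynomial time and achieves the following with probability at least $0.99$.

**(a)** It returns a set $S$ that omits at most $(1+\eta)|\mathcal N|$ indices of $\mathcal N_c$, and a list $\mathcal L\subset\mathbb C^S$. Put $S_c=S\cap\mathcal N_c$. For all but $\delta$ indices $r$, some member of $\mathcal L$ restricts on $S_c$ to a nonzero multiple of $A(S_c,r)$. The other members span a space of dimension at most $\delta$.

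**(b)** If the Kruskal rank in (A3) is $R$, it also returns $\hat A,\hat B,\hat C$ with at most $R+\delta$ columns, such that the residuals $X_i-\hat BD_i(\hat A)\hat C^T$, $i\in S$, have a $\delta$-cover. Moreover, there are subspaces $\mathcal U,\mathcal V$ of total dimension at most $\delta$ such that all but $\delta$ indices $r$ have distinct partners $j=j(r)$ with
$$
\hat A(S_c,j)=\alpha_rA(S_c,r),\quad \hat b_j-\beta_rb_r\in\mathcal U,\quad \hat c_j-\gamma_rc_r\in\mathcal V,\quad \alpha_r\beta_r\gamma_r=1.\tag{2}
$$

The proof is in Appendix A. The *pivot* $i_0$ can be guessed: (A3) forces $|\mathcal N_c|>I/2$, so a random index works with probability above one half. The pivot slab still carries interference.

**Remark 1.** For generic $A$, conditions (A2) and (A3) hold once
$$I\ge(2+\eta)|\mathcal N|+c_0s/\eta+2.$$
For $s=0$ and small $\eta$, (A3) amounts to $|\mathcal N_c|\ge(I+2)/2$. This is the condition of [1, Claim 1] when $2\le R\le\min\{J,K\}$.

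**Remark 2.** For fixed $\eta$, each dependence on $s$ has the optimal order.

- Interference can cancel any $s$ components.
- Interference can replace $B$ by $B+UY$, so the subspaces in (2) cannot be avoided.
- Kruskal rank $s+1$ is insufficient when $s\ge1$.

For the last point, let $X_i$, $1\le i\le s+1$, represent the map $f\mapsto z^{i-1}f$ from polynomials of degree below $R$ to those of degree below $R+s$. Take any distinct nonzero nodes $\theta_1,\dots,\theta_R$, with Lagrange basis $\ell_r$. Then
$$z^{i-1}f-\sum_r\theta_r^{i-1}f(\theta_r)\ell_r$$
lies in the $s$-dimensional space of multiples of $\prod_r(z-\theta_r)$. The same data therefore satisfy (1) with $A(i,r)=\theta_r^{i-1}$ for every choice of nodes.

## 5 Basic Algorithmic Framework

In this section we assume the hypotheses of Theorem 1 and set
$$
\tau=\lfloor10s/\eta\rfloor+1,\qquad \kappa=6s+\tau-1\le16s/\eta.
$$
We choose $c_0$ large enough that (A3) gives Kruskal rank at least $\min\{R,72\kappa+2\}$.

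### 5.1 Suppressing Outlying Slabs

The first step combines a determinantal score with the budget argument used for vertex cover by Bar-Yehuda and Even [17].

**Lemma 1.** In polynomial time one finds, w.h.p., a set $S$ that omits at most $(1+\eta)|\mathcal N|$ indices of $\mathcal N_c$ and satisfies
$$
\operatorname{rank}\mathcal K(X_{i_0},T(x),T(y))\le2R+\kappa-3s\quad\text{for all }x,y\in\mathbb C^S.\tag{3}
$$

*Proof:* By (A1) and (A2), $X_{i_0}$ has a nonsingular submatrix of order $R-s$. Its two copies form a constant nonsingular block of the flattening. Let $W(x,y)$ be the Schur complement of this block. The entries of $W$ have degree at most two. When the variables indexed by $\mathcal N$ vanish,
$$\operatorname{rank}W\le 2R+3s-2(R-s)=5s.$$

Let $f$ be a minor of $W$ of order $\rho=5s+\tau$. Write $W=W_0+W_1$, where $W_0$ is obtained by setting the outlying variables to zero, and expand $f$ by columns. Terms with more than $5s$ columns from $W_0$ vanish. Thus every monomial of $f$ has degree at least $\tau$ in the outlying variables. Its degree in the other variables is at most
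$$2\rho-\tau=10s+\tau\le(1+\eta)\tau.$$

Start with all indices in $S$, each with budget one. While $W$ restricted to $\mathbb C^S\times\mathbb C^S$ has a nonzero minor $f$ of order $\rho$, find a monomial of $f$. Let $d_i$ be its total degree in $x_i,y_i$. Decrease the budgets at rates $d_i$ until one reaches zero, and remove the exhausted indices from $S$.

There are at most $I$ rounds. The indices in $\mathcal N$ spend at most $|\mathcal N|$ in total, so those in $\mathcal N_c$ spend at most $(1+\eta)|\mathcal N|$. At termination $\operatorname{rank}W\le\rho-1$, which is (3).

It remains to implement a round. A nonzero minor is found by evaluating $W$ at a random point. To find a monomial, we use isolation [18]. Give each variable a random weight $\omega\in\{1,\dots,\Omega\}$. As a function of one weight, the least weight of a monomial of $f$ has at most $2\rho$ breakpoints. So the lightest monomial is unique except with probability $4\rho I/\Omega$. Substitute $t^\omega$ for each variable and interpolate to find the lowest nonzero coefficient. Replacing $t^\omega$ by $2t^\omega$ in one variable multiplies this coefficient by $2^d$, where $d$ is the exponent of that variable. $\square$

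Some outliers may survive. The next lemma shows that they behave like the other slabs, with a larger cover. Its use of off-diagonal minors goes back to factor analysis [19].

**Lemma 2.** Let $S$ be as in Lemma 1. Choose any bases in which $b_r=e_r$ and $c_r=e_r$, and let $M(x)$ be the leading $R\times R$ block of $T(x)$, $x\in\mathbb C^S$.

(i) The last $J-R$ rows of $T(x)$ have rank at most $\kappa$, and so do its last $K-R$ columns.

(ii) There are a set $\mathcal G$ of at least $R-3\kappa$ indices, vectors $u_r,w_r$, and linear forms $a_r$ such that, for $r,r'\in\mathcal G$ and every diagonal $\Lambda$,
$$
u_r^TM(x)w_{r'}=\mathbf 1_{r=r'}\,a_r(x),\qquad u_r^T\Lambda w_{r'}=\mathbf 1_{r=r'}\,\Lambda(r,r).\tag{4}
$$
Each $a_r$ agrees with $A(:,r)$ on $S_c$.

*Proof:* Take $y$ supported on $S_c$. In (3), remove the interference from $X_{i_0}$ and $T(y)$. This changes the rank by at most $3s$, so
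$$\operatorname{rank}\mathcal K(D_0,T(x),D)\le2R+\kappa,$$
where $D_0=D_{i_0}(A)$ and $D=\sum_iy_iD_i(A)$ are padded with zeros. Eliminate the two nonsingular $R\times R$ copies of $D_0$. The Schur complement has rank at most $\kappa$. Up to sign, it contains the two matrices in (i) unchanged. It also contains $M(x)\Lambda-\Lambda M(x)$, where $\Lambda=D_0^{-1}D$.

Let $\mathcal P,\mathcal Q\subset\{1,\dots,R\}$ be disjoint sets of size $\kappa+1$. By (A3), we can choose $y$ so that $\Lambda$ is zero on $\mathcal P$ and one on $\mathcal Q$. Hence the $(\mathcal P,\mathcal Q)$ submatrix of every $M(x)$ is singular.

Now choose $M_*=M(x_*)$ and disjoint $\mathcal P,\mathcal Q$ such that $M_*(\mathcal P,\mathcal Q)$ is nonsingular of the largest possible order. This order is at most $\kappa$. For $r\notin\mathcal P\cup\mathcal Q$, define $u_r\in e_r+\mathbb C^{\mathcal P}$ and $w_r\in e_r+\mathbb C^{\mathcal Q}$ by requiring that $u_r^TM_*$ vanish on $\mathcal Q$ and $M_*w_r$ vanish on $\mathcal P$. Their supports give the second identity in (4).

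Let $r\ne r'$ lie outside $\mathcal P\cup\mathcal Q$, and put $M_t=M_*+tM(x)$. By maximality, for small $t$,
$$
M_t(r,r')-M_t(r,\mathcal Q)M_t(\mathcal P,\mathcal Q)^{-1}M_t(\mathcal P,r')=0.
$$
Differentiating at $t=0$ gives $u_r^TM(x)w_{r'}=0$. Define $a_r(x)=u_r^TM(x)w_r$.

For $x$ supported on $S_c$, the diagonal matrix with entries $a_r(x)-\sum_ix_iA(i,r)$ is a compression of $\sum_ix_iE_i$. Its rank is at most $s$. Taking $x$ generic shows that at most $s$ of these differences are nonzero forms. Discard those indices. In total, at most $2\kappa+s\le3\kappa$ indices have been excluded. $\square$

### 5.2 Locating the Components

For a linear form $a\neq0$ on $\mathbb C^S$, define the codimension-three subspace
$$
\mathcal Z(a)=\{\xi=(x^1,x^2,x^3):a(x^1)=a(x^2)=a(x^3)=0\}.
$$
For a matrix $M(x)$ of linear forms, write $\mathcal K(\xi)=\mathcal K(M(x^1),M(x^2),M(x^3))$. Let $\rho_0$ be its maximal rank, and call
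$$\mathcal D=\{\xi:\operatorname{rank}\mathcal K(\xi)<\rho_0\}$$
the *drop locus*. It does not depend on the row and column bases of $M$. The following lemma is the core of the method.

**Lemma 3.** Let $M(x)$ be an $(n+m)\times(n+m)$ matrix of linear forms with leading block $\mathrm{Diag}(a_1(x),\dots,a_n(x))$, where the $a_r$ are nonzero and pairwise non-proportional. Then there is a nonzero polynomial $g$ of degree at most $24m$ such that $\mathcal D$ and $\bigcup_r\mathcal Z(a_r)$ coincide outside $\{g=0\}$.

The degree bound does not depend on $n$, and the last $m$ rows and columns are unrestricted.

*Proof:* **Step 1: elimination.** Put $v_r=(a_r(x^1),a_r(x^2),a_r(x^3))^T$. After permuting rows and columns, $\mathcal K$ consists of diagonal blocks $\Gamma(v_r)$, lower border blocks $P_r$ of size $3m\times3$, right border blocks $Q_r$ of size $3\times3m$, and a corner $H$. All are linear in $\xi$.

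Suppose that $a_r(x^\ell)\ne0$. Let $N$ consist of the two unit vectors other than $e_\ell$, and put
$$G_r=N(N^T\Gamma(v_r)N)^{-1}N^T.$$
Its entries are $0$ or $\pm1/a_r(x^\ell)$, and $\Gamma(v_r)G_r\Gamma(v_r)=\Gamma(v_r)$. Pass to the basis $[v_r,N]$ on both sides of block $r$, and eliminate its nonsingular $2\times2$ part. Whenever all $v_r\ne0$, this gives
$$
\operatorname{rank}\mathcal K=2n+\operatorname{rank}\Sigma,\qquad
\Sigma=\begin{bmatrix}0&\Phi\\ \Psi&H'\end{bmatrix},\qquad H'=H-\sum_rP_rG_rQ_r.\tag{5}
$$
Here $\Psi$ has columns $P_rv_r$, and $\Phi$ has rows $v_r^TQ_r$.

**Step 2: a polynomial minor.** Work over the field of rational functions of $\xi$. Let $p,q\le3m$ be the ranks of $\Psi,\Phi$. Choose $p$ independent columns of $\Psi$ and $q$ independent rows of $\Phi$. Extend the corresponding columns and rows of $\Sigma$ to a column basis and a row basis. Their intersection defines a nonzero minor $h$ of order $\rho_0-2n$.

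We show that $h$ does not depend on the choices of $\ell$. The difference of two choices of $G_r$ vanishes as a bilinear form on $v_r^\perp\times v_r^\perp$, so it equals $v_r\alpha^T+\beta v_r^T$ for some $\alpha,\beta$. Thus $H'$ changes by a matrix of the form $\Psi F+F'\Phi$. Column and row operations inside the chosen minor undo this change.

Taking $\ell=1$ for all $r$ shows that the denominator of $h$ involves only $x^1$. Taking $\ell=2$ shows that it involves only $x^2$. Hence $h$ is a polynomial. Each term of the determinant has $p$ entries from $\Psi$, $q$ entries from $\Phi$, and a fixed number, at most $3m-p$, from $H'$. These entries are homogeneous of degrees $2$, $2$ and $1$. Therefore $\deg h\le p+2q+3m\le12m$.

Let $\psi$ and $\phi$ be nonzero minors of $\Psi$ and $\Phi$ of orders $p$ and $q$. Set $g=h\psi\phi$, so that $\deg g\le24m$. If $g(\xi)\ne0$ and all $v_r\ne0$, then (5) gives $\xi\notin\mathcal D$.

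**Step 3: the rank drop survives.** Suppose that $g$ does not vanish identically on $\mathcal Z(a_r)$. The points $\xi_0\in\mathcal Z(a_r)$ with $g(\xi_0)\ne0$ and $v_{r'}(\xi_0)\ne0$ for all $r'\ne r$ are dense in $\mathcal Z(a_r)$. Since $\mathcal D$ is closed, it suffices to show that they belong to $\mathcal D$.

Near $\xi_0$, the ranks of $\Psi$ and $\Phi$ are constant. Choose analytic matrices $L,L'$ whose rows and columns, respectively, are bases of the left kernel of $\Psi$ and the kernel of $\Phi$. Row and column elimination gives
$$
\operatorname{rank}\Sigma=p+q+\operatorname{rank}(LH'L').\tag{6}
$$

Along the line $\xi_0+t\zeta$ we have $v_r=t\,v_r(\zeta)$. Divide the identity $LP_rv_r=0$ by $t$ and let $t\to0$. Since $v_r(\zeta)$ can be any vector, $LP_r=0$ at $\xi_0$. Likewise $Q_rL'=0$ at $\xi_0$. Along a line with $v_r(\zeta)\ne0$, it follows that
$$
(LP_r)\,G_r\,(Q_rL')=O(t)\,O(1/t)\,O(t)\longrightarrow0 .
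$$
Let $H''=H-\sum_{r'\ne r}P_{r'}G_{r'}Q_{r'}$, with each $G_{r'}$ chosen regular at $\xi_0$. Then $LH'L'$ tends to $(LH''L')(\xi_0)$. By (5), (6) and lower semicontinuity of rank, this limit has rank at most $\rho_0-2n-p-q$.

Finally, at $\xi_0$ itself, eliminate the $n-1$ nonzero blocks. The remaining matrix has the form of $\Sigma$, with corner $H''$, with $P_r$ in place of column $r$ of $\Psi$, and with $Q_r$ in place of row $r$ of $\Phi$. The replaced column and row are zero at $\xi_0$. Since $LP_r=0$ and $Q_rL'=0$, the column space of $\Psi$ and the row space of $\Phi$ are unchanged. The elimination used in (6) now gives
$$
\operatorname{rank}\mathcal K(\xi_0)=2(n-1)+p+q+\operatorname{rank}(LH''L')(\xi_0)\le\rho_0-2.\qquad\square
$$

Call a form $a$ *exceptional* if $g$ vanishes on $\mathcal Z(a)$. Then
$$
\dim\operatorname{span}\{\text{exceptional forms}\}\le\deg g\le24m.\tag{7}
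$$
Indeed, take $d$ independent exceptional forms as coordinates. Every monomial of $g$ must contain a variable from each of $d$ disjoint triples, so $d\le\deg g$.

**Lemma 4.** Given $M(x)$ as in Lemma 3, in arbitrary row and column bases, one can compute in polynomial time a list of pairwise non-proportional forms with the following properties, w.h.p. It contains a multiple of each non-exceptional $a_r$, and all its other members are exceptional.

The computation intersects $\mathcal D$ with three-dimensional affine spaces. Details are in Appendix B.

> **Algorithm 1**
>
> **Input:** the slabs, $R$, $s$, $\eta$ and a pivot $i_0$.
>
> 1. Compute $S$ by Lemma 1.
> 2. Draw random $\Theta_2\in\mathbb C^{R\times J}$ and $\Theta_3\in\mathbb C^{R\times K}$.
> 3. Apply Lemma 4 to $\Theta_2T(x)\Theta_3^T$, $x\in\mathbb C^S$, obtaining $\mathcal L$.
> 4. For part (b), take a maximal independent subset of $\mathcal L$ as the columns of $\hat A$, and compute $\hat B,\hat C$ as in Appendix A.

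## 6 Extension: Outlying Slabs in All Three Modes

Let $\mathcal N_1,\mathcal N_2,\mathcal N_3$ index the outlying slabs of the three modes. We assume only that
$$
\underline X(i,j,k)=\sum_{r=1}^RA(i,r)B(j,r)C(k,r)\quad\text{if } i\notin\mathcal N_1,\ j\notin\mathcal N_2,\ k\notin\mathcal N_3.\tag{8}
$$
A loading matrix is in *general position* if it has no zero entry and any $R$ of its rows are independent. Such a matrix can be arbitrarily ill-conditioned.

**Theorem 2.** There are absolute constants $\epsilon_0,c_1>0$ with the following property. Assume (8), with $A,B,C$ in general position. Suppose that at most a fraction $\epsilon\le\epsilon_0$ of the slabs in each mode is outlying, and that
$$R\le(1-3\epsilon)\min\{I,J,K\}.$$
Given $\underline X$, $R$ and $\epsilon$, a polynomial-time algorithm returns the following with probability at least $3/4$:

- sets $S_1,S_2,S_3$, where $S_n$ omits at most $2|\mathcal N_n|$ non-outlying indices;
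- at most $(1+c_1\epsilon)R$ rank-one tensors on $S_1\times S_2\times S_3$, such that at least $(1-c_1\epsilon)R$ of the true terms each equal one of them on $\prod_n(S_n\setminus\mathcal N_n)$.

The proof is in Appendix C. We apply Theorem 1 once per mode, and each run gives most columns of one loading matrix exactly. The following lemma matches these columns and restores their scales. Call a matrix a *matching matrix* if each row and column has at most one nonzero entry.

**Lemma 5.** Let $M=\Pi+\Delta$, where $\Pi$ is a matching matrix and $\operatorname{rank}\Delta\le\sigma$. From $M$ one can compute in polynomial time, w.h.p., a matching matrix that contains all but $O(\sigma)$ of the nonzero entries of $\Pi$.

*Proof:* Include each row in $\mathcal P$, and each column in $\mathcal Q$, independently with probability $0.1$. To estimate $\Pi(j,k)$, look for $u\in e_j+\mathbb C^{\mathcal P\setminus j}$ such that $u^TM$ vanishes on $\mathcal Q\setminus k$. If one exists, vote for $u^TMe_k$.

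Let $\mathcal P'\subset\mathcal P$ index the rows of $\Pi$ that vanish on $\mathcal Q$. Let $\mathcal Q'\subset\mathcal Q$ index its columns that vanish on $\mathcal P$. Consider four conditions:

1. Row $j$ of $\Pi$ vanishes on $\mathcal Q\setminus k$.
2. Column $k$ of $\Pi$ vanishes on $\mathcal P\setminus j$.
3. Some $u_0\in e_j+\mathbb C^{\mathcal P'\setminus j}$ has $u_0^T\Delta=0$.
4. Some $w\in e_k+\mathbb C^{\mathcal Q'\setminus k}$ has $\Delta w=0$.

If they hold, $u_0$ is admissible and votes for $\Pi(j,k)$. Also, $Mw$ vanishes on $\mathcal P\setminus j$. Every admissible $u$ therefore gives the same vote, since $u^TMe_k=u^TMw=e_j^TMw$.

Conditions 1 and 2 each fail with probability at most $0.1$. Let $p_j$ be the failure probability of condition 3. Rows belong to $\mathcal P'$ independently, each with probability at least $0.09$. At most $\sigma$ rows of $\Delta(\mathcal P',:)$ lie outside the span of its other rows. Taking expectations gives $0.09\sum_jp_j\le\sigma$. Thus at most $112\sigma$ rows have $p_j>0.1$. Call them bad, and define bad columns in the same way.

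Outside the bad rows and columns, a vote is correct with probability at least $0.6$. Majorities over logarithmically many trials recover all these entries w.h.p. Set any entry without a majority to zero.

While two nonzero entries of the estimate share a row or column, zero out the three lines through them. One of the two entries is wrong, so each step removes a new bad line. At most $O(\sigma)$ lines are bad or removed, and each contains at most one nonzero entry of $\Pi$. $\square$

When the errors do not depend on the loadings, no component can be singled out for concealment.

**Corollary 1.** Keep the size and fraction assumptions of Theorem 2. Fix any additive error tensor supported on the outlying slabs. Then draw the real entries of $A,B,C$ from a jointly absolutely continuous distribution. For almost every draw, $\lceil\log_2(100R)\rceil$ independent runs recover all $R$ terms with probability at least $0.99$. Each term is recovered in the sense of Theorem 2, on the index sets of a run that finds it.

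The proof is in Appendix D.

## 7 Conclusion

For undercomplete loadings in general position, most PARAFAC components can be computed exactly in polynomial time, even when a small constant fraction of the slabs in every mode is adversarial. The method rests on a rank drop that subspace interference can conceal for only a proportional number of components.

The constants are far from practical, and stability under dense noise has not been established. The output may contain spurious terms, which the algorithm does not label. The loss of $O(s)$ components is necessary in Theorem 1. Whether the loss of $O(\epsilon R)$ components in Theorem 2 can be avoided in polynomial time is left open.

## Appendix

### A. Proof of Theorem 1

**Part (a).** Lemma 1 supplies $S$. W.h.p., $\Theta_2B$ and $\Theta_3C$ are nonsingular. Complete the columns of $B$ and $C$ to bases using $\ker\Theta_2$ and $\ker\Theta_3$. In the notation of Lemma 2,
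$$\Theta_2T(x)\Theta_3^T=(\Theta_2B)M(x)(\Theta_3C)^T.$$
Taking $\Lambda$ to be the identity in (4) shows that the $u_r$ are independent, as are the $w_r$. Extending them to bases puts $M(x)$ in the form of Lemma 3, with $m\le3\kappa$.

By (A3), any $\min\{R,72\kappa+2\}$ or fewer of the forms $a_r$ are independent. In particular, they are nonzero and pairwise non-proportional. By (7), at most $72\kappa$ of them are exceptional. Lemma 4 therefore lists at least $R-75\kappa$ of them. Its other outputs span at most $72\kappa$ dimensions.

**Part (b).** Now all the $a_r$ are independent. A maximal independent subset $\hat a_1,\dots,\hat a_{\hat R}$ of $\mathcal L$ has between $R-75\kappa$ and $R+72\kappa$ members, and at most $72\kappa$ of them are exceptional. So it contains multiples $\hat a_{j(r)}=\alpha_ra_r$ for all $r$ in a set $\mathcal G'\subset\mathcal G$ of size at least $R-147\kappa$. Put
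$$E'(x)=T(x)-\sum_{r\in\mathcal G'}a_r(x)b_rc_r^T .$$
By (4), the leading block of $E'(x)$ vanishes on a pair of subspaces of dimension $|\mathcal G'|$. Together with Lemma 2(i), this gives
$$\operatorname{rank}E'(x)\le 2(R-|\mathcal G'|)+2\kappa\le296\kappa=:\sigma.$$
By Flanders' observation, these matrices have a $2\sigma$-cover $(U',V')$.

Extend the $\hat a_j$ to a basis of linear forms, and let $x^{(j)}$ be the dual basis. Set $t_j=1$ for $j\le\hat R$ and $t_j=0$ otherwise. Modulo $(U',V')$, the matrix $T(x^{(j)})$ has rank at most $t_j$. For $j=j(r)$, it equals $\alpha_r^{-1}b_rc_r^T$ there.

The algorithm starts with $\hat U=\hat V=0$. While some $T(x^{(j)})$ has rank $\nu>t_j$ modulo $(\hat U,\hat V)$, it enlarges $\hat U,\hat V$ by the column and row spaces of that matrix in the quotient. This adds $2\nu$ dimensions.

Passing further to the quotient by $(U',V')$ would lower the rank by at least $\nu-t_j$. Hence these column and row spaces meet the current images of $U',V'$ in total dimension at least $\nu-t_j\ge\nu/2$. The step reduces the total dimension of those images by that amount. Consequently, the process stops with $\dim\hat U+\dim\hat V\le8\sigma$.

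At termination, write $T(x^{(j)})\equiv\hat b_j\hat c_j^T$ modulo $(\hat U,\hat V)$ for $j\le\hat R$. The other $T(x^{(j)})$ vanish in this quotient. By linearity, $(\hat U,\hat V)$ covers the residuals.

Let $\mathcal U$ be spanned by $U',\hat U$, and let $\mathcal V$ be spanned by $V',\hat V$. Modulo these spaces,
$$\hat b_{j(r)}\hat c_{j(r)}^T\equiv\alpha_r^{-1}b_rc_r^T.$$
By (A1), the right side vanishes for at most $10\sigma$ indices $r$. For the remaining $r\in\mathcal G'$, uniqueness of a rank-one factorization gives (2). All losses and dimensions are at most $147\kappa+10\sigma=3107\kappa$, so $c_0=5\cdot10^4$ suffices. $\square$

### B. Proof of Lemma 4

Find $\rho_0$ by evaluation at a random point. Draw independent random affine three-spaces $\mathcal A_0,\dots,\mathcal A_{3|S|}$ in $(\mathbb C^S)^3$. W.h.p., the following holds for every non-exceptional $a_r$:

- each $\mathcal A_u$ meets $\mathcal Z(a_r)$ in a single point $\xi_u$;
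- $g(\xi_u)\ne0$, and $\xi_u$ lies on no other $\mathcal Z(a_{r'})$;
- the points $\xi_u$, $u\ge1$, span $\mathcal Z(a_r)$.

By Lemma 3, $\mathcal D$ coincides with $\mathcal Z(a_r)$ near $\xi_u$. So $\xi_u$ is isolated in $\mathcal D\cap\mathcal A_u$.

We next compute a polynomial-size set $\mathcal F_u$ containing all such isolated points. In coordinates $z_1,z_2,z_3$ on $\mathcal A_u$, form three polynomials $f_\ell=\det(F_\ell\mathcal KF'_\ell)$, using random compressions to order $\rho_0$. They vanish on $\mathcal D$. W.h.p., each $f_\ell$ is nonzero on every component of the preceding zero set that is not contained in $\mathcal D$. There are polynomially many such components, by Bézout's inequality. Hence only finitely many common zeros lie outside $\mathcal D$, and each $\xi_u$ is an isolated solution of $f_1=f_2=f_3=0$.

We locate the isolated solutions by Canny's perturbation [20]. For $\lambda\ne0$, the polynomials $f_\ell+\lambda z_\ell^{\rho_0+1}$ have coprime leading monomials. Their quotient algebra therefore has an explicit monomial basis of size $(\rho_0+1)^3$. In this basis, multiplication by $z_\ell$ has entries of degree $O(\rho_0)$ in $1/\lambda$.

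Compute its characteristic polynomial, and take the coefficient of the highest power of $1/\lambda$. This is a nonzero univariate polynomial. Every isolated solution of a square system is a limit of solutions of the perturbed systems, so its $\ell$th coordinate is a root. Let $\mathcal F_u$ be the product of the three root sets.

For each $\xi\in\mathcal F_0$, take the span of those $\xi'\in\bigcup_{u\ge1}\mathcal F_u$ for which $\xi+t(\xi'-\xi)\in\mathcal D$ for all $t$. This condition is checked at $\rho_0+1$ values of $t$. If the span has the form $\mathcal Z(a)$, and a random point of it lies in $\mathcal D$, add $a$ to the list. Remove proportional duplicates.

For $\xi=\xi_0$, a line through $\xi$ lies in $\mathcal D$ exactly when it lies in $\mathcal Z(a_r)$. Thus $a_r$ is found. Conversely, w.h.p. every listed $a$ has $\mathcal Z(a)\subset\mathcal D$. Since $\mathcal Z(a)$ is irreducible, Lemma 3 shows that $a$ is exceptional or proportional to some $a_r$. $\square$

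### C. Proof of Theorem 2

Set $s=\lfloor100\epsilon R\rfloor$ and $\eta=1$. For each mode independently, keep all its indices, sample $R$ distinct indices from each other mode, choose a random pivot, and run Algorithm 1.

The expected number of outlying sampled indices is at most $2\epsilon R$. By Markov's inequality, there are at most $s$ of them with probability at least $0.98$. Their unit vectors then provide the cover in (1). General position gives (A1) and (A2). It also gives (A3) with Kruskal rank $R$, because at least a fraction $1-3\epsilon$ of the rows remains. So all three runs satisfy Theorem 1(b), except with probability $3(0.03+\epsilon)$.

Let $J',K'$ be the samples of the first run. They are independent of the other two runs. Given the success of those runs, Markov's inequality shows that, with probability at least $0.94$, at most $s$ of these indices fall outside $S_2\setminus\mathcal N_2$ or $S_3\setminus\mathcal N_3$. Assume all these events.

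Let $\hat A,\hat B,\hat C$ come from the first run. Let $\bar B$, with rows indexed by $S_2$, be the mode-two loading matrix from the second run. There is a set $\mathcal H$ of $R-O(s)$ indices recovered in all three runs. For $r\in\mathcal H$, the first run satisfies (2), and a distinct column $l(r)$ of $\bar B$ equals $\mu_rb_r$ on $S_2\setminus\mathcal N_2$, with $\mu_r\ne0$. Define a matching matrix by
$$\Pi(l(r),j(r))=\beta_r/\mu_r,\qquad r\in\mathcal H.$$

Let $B_0$ consist of the rows of $\bar B$ indexed by $J'$, with zeros for indices outside $S_2$. Each column $j(r)$ of $\hat B-B_0\Pi$ lies in the sum of $\mathcal U$ and a fixed coordinate subspace of dimension at most $s$. There are only $O(s)$ other columns. Hence $\hat B-B_0\Pi$ has rank $O(s)$.

Since $B(J',:)$ is nonsingular, $\operatorname{rank}B_0\ge|\mathcal H|-s$. So $\ker B_0$ has dimension $O(s)$. By Gaussian elimination, find $B_0^-$ with $B_0B_0^-B_0=B_0$. Then $B_0^-B_0$ differs from the identity by a matrix of rank $O(s)$, and
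$$\operatorname{rank}(B_0^-\hat B-\Pi)=O(s).$$

Apply Lemma 5 to $B_0^-\hat B$, obtaining $\hat\Pi_2$. For all but $O(s)$ indices $r$, column $j(r)$ of $\bar B\hat\Pi_2$ equals $\beta_rb_r$ on $S_2\setminus\mathcal N_2$. Treat the third mode in the same way, and return the terms with loading matrices $\hat A$, $\bar B\hat\Pi_2$ and $\bar C\hat\Pi_3$.

There are at most $R+O(s)$ terms. Since $\alpha_r\beta_r\gamma_r=1$, all but $O(s)$ true terms are reproduced. Allowing $0.02$ for the two uses of Lemma 5, the total failure probability is at most $0.17+3\epsilon<1/4$. We take $\epsilon_0<0.01$ with $c_1\epsilon_0\le1/3$. $\square$

### D. Proof of Corollary 1

Let $\mathbb F$ be the countable field generated by the entries of the error tensor. Almost surely, the entries of $A,B,C$ are algebraically independent over $\mathbb F$, and hence the loadings are in general position. Fix such a draw. Let the algorithm shuffle every list of computed roots uniformly, and let $\pi_r$ be the probability that a run recovers term $r$ in the sense of Theorem 2.

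Exchanging columns $r$ and $r'$ in all three loading matrices defines an automorphism of $\mathbb F(A,B,C)$ over $\mathbb F$. Extend it to a field automorphism $\varphi$ of $\mathbb C$. It fixes every entry of the data. It also preserves integers, field operations and zero tests, and maps the roots of a polynomial to those of its image.

Therefore $\varphi$ maps each execution to an equally likely execution on the same data. The sets $S_n$ are unchanged, and the outputs are transformed by $\varphi$. It follows that $\pi_r=\pi_{r'}$.

Theorem 2 gives $\sum_r\pi_r\ge\frac34(1-c_1\epsilon)R\ge R/2$. Thus every $\pi_r\ge1/2$, and a union bound over $r$ completes the proof. $\square$
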